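# Minimax Spillover Effect Estimation under Networked Interference via Shared Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators for networks adjust for the covariates of a unit and all its neighbors. With $p$ covariates per unit and $d$ neighbors, their nuisance functions have $p(d+1)$ arguments, and their guarantees deteriorate accordingly. We ask whether this loss is necessary. For spillover effects it often is not. On every triangle-free network of bounded degree, with independent covariates and $s$-Hölder nuisance functions, the minimax error of the spillover curve is $n^{-\min\{1/2,\;2s/(2s+p)\}}$ up to logarithms. The exponent does not involve $d$, although every neighbor is a confounder. For a class of networks with triangles, we show that the effective dimension is $p$ times the number of units shared by two adjacent neighborhoods. Main effects, in contrast, have the root-$n$ threshold of the full dimension on every regular network. A counterexample shows that triangle counts alone cannot determine the exponent on all networks.

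## 1. Introduction

In studies of vaccination, advertising and technology adoption, an outcome responds to a unit's own treatment and to the treatments around it. These responses are the *main* and *spillover* effects. In observational data, both are confounded by the covariates of the whole neighborhood.

Chen et al. (2024) address this with TNet. It fits an outcome model $\mu$, an individual propensity score $g_1$, and a neighborhood propensity score $g_2$ for the fraction of treated neighbors. All three take the neighborhood's covariates as input, and the error bound contains the product $r_1r_2$ of the nuisance errors. With the classical rates for $s$-Hölder functions (Stone, 1982), this product is $n^{-2s/(2s+p(d+1))}$. Higher-order influence functions, applied to well-separated units, improve the exponent to $4s/(4s+p(d+1))$, capped at $1/2$ (Robins et al., 2017). Both exponents tend to zero as $d$ increases.

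However, $g_2$ is built from the individual propensity scores of other units. Suppose that the infection risk of person $i$ depends on the ages in $i$'s neighborhood, and that each friend $j$ decides on vaccination from the ages in $j$'s neighborhood. Every age in $i$'s neighborhood confounds the exposure of $i$. Yet the single treatment of $j$ shares with the outcome of $i$ only the ages of $i$, $j$ and their common friends. Does the difficulty of adjustment depend on the whole neighborhood, or only on these intersections?

The answer is not immediate. All neighbors' treatments must be adjusted for at once, the outcome is not additive in the neighbors, and four-cycles make the treatments dependent given the neighborhood's covariates. We take three questions in turn. 1. What structure does the neighborhood propensity score have (Section 4)? 2. How can an estimator use it (Section 5)? 3. Is the resulting rate optimal (Section 6)? Our contributions are as follows.

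- We construct a spillover estimator whose exponent depends on the number of triangles per edge and not on the degree.
- We prove lower bounds for the full dependent network sample. They match up to logarithms on all triangle-free networks, and on all networks in which non-adjacent units have at most one common neighbor.
- We show that main effects can be polynomially harder than spillover effects, and that the triangle formula can fail without our conditions.

## 2. Related Works

**Observational inference under networked interference** builds on the joint propensity score of Forastiere et al. (2021) and the network targeted learning of van der Laan (2014) and Ogburn et al. (2024). Emmenegger et al. (2022) and Chen et al. (2024) allow flexible learners and rely on products of nuisance errors. Leung and Loupos (2022) reduce network confounding to a neighborhood of small radius, and then adjust for all of it. Belloni et al. (2024) exploit independence among several binary treatments to improve propensity estimation. We know of no earlier minimax analysis of the dimension that neighborhood confounding imposes.

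**Rates for network experiments** are studied by Li and Wager (2022), Kandiros et al. (2026) and Karwa and Airoldi (2026). There the assignment mechanism is known, and the difficulty comes from the connectivity of the network. Our degrees are bounded, and the difficulty is the unknown assignment mechanism.

**Functional estimation** supplies our tools. The product rate is optimal when nothing beyond nuisance errors is assumed (Jin and Syrgkanis, 2024), but smoothness permits more. Our truncation descends from Kerkyacharian and Picard (1996), the hyperbolic truncation of Robins et al. (2008, 2017), and sparse grids (Smolyak, 1963). Our priors adapt Birgé and Massart (1995) and Robins et al. (2009). The idea that a propensity model need only capture what is relevant to the outcome error appears in van der Laan and Gruber (2010). The new steps are the smoothness that the graph forces on $g_2$, a variance bound that exploits it, and lower bounds for overlapping neighborhoods.

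## 3. Notations, Assumptions, Estimands

The network is a known simple graph on $n$ units with degrees $1\le d_i\le d$. Let $\mathcal N_i$ be the neighbors of $i$, and let $\mathcal N[i]=\mathcal N_i\cup\{i\}$. The *ego network* of $i$ is the graph induced on $\mathcal N[i]$, rooted at $i$. Unit $i$ has covariates $X_i\in[0,1]^p$, treatment $T_i\in\{0,1\}$, exposure $Z_i=d_i^{-1}\sum_{j\in\mathcal N_i}T_j$ and outcome $Y_i\in[-1,1]$. Write $W_i=(X_v)_{v\in\mathcal N[i]}$.

**Assumption 3.1 (Local Generation).** The $X_i$ are i.i.d. with unknown density $f$. Given all covariates, the $T_i$ are independent with means $e_i(W_i)$. Given all covariates and treatments, the $Y_i$ are independent with means $\mu_i(T_i,Z_i,W_i)$.

**Assumption 3.2 (Weight Sharing).** Every root-preserving isomorphism between the ego networks of $i$ and $i'$, including the case $i=i'$, carries $(e_i,\mu_i)$ to $(e_{i'},\mu_{i'})$.

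**Assumption 3.3 (Smoothness and Overlap).** Fix $0<\beta\le\alpha$, $L\ge1$ and $0<\eta<1/2$. The functions $f$ and $e_i$ have Hölder $C^\alpha$ norm at most $L$, and each $\mu_i(t,z,\cdot)$ has $C^\beta$ norm at most $L$. Also $f\ge\eta$ and $\eta\le e_i\le1-\eta$.

Assumption 3.1 makes the factorization $g=g_1g_2$ used by TNet exact. On a regular triangle-free network, Assumption 3.2 says that all units share one propensity function and one outcome function, both symmetric in the neighbors. We assume no additivity and no low-dimensional summary of the neighbors' covariates.

Let $z_{(i)}=\lfloor zd_i\rfloor/d_i$, which rounds $z\in[0,1]$ to an attainable exposure. Our **goal** is to estimate the dose-response function and the spillover curve,

$$
\psi(t,z)=\frac1n\sum_i\mathbb E\,\mu_i(t,z_{(i)},W_i),\qquad
\phi(z)=\frac1n\sum_i\mathbb E\,\mu_i(T_i,z_{(i)},W_i).
$$

The spillover curve sets the exposure and leaves the unit's own treatment at its natural value. Both are causal under the identifying assumptions of Chen et al. (2024).

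**Definition 3.4 (Effects).** The average main effect (AME) is $\psi(1,0)-\psi(0,0)$. The average spillover effect (ASE) is $\psi(0,z)-\psi(0,z')$. There is *no interaction* if $\mu_i(1,z,w)-\mu_i(0,z,w)$ does not depend on $z$.

With no interaction, the ASE equals $\phi(z)-\phi(z')$. Both effects may still vary with the covariates. All three outcome models simulated by Chen et al. (2024) have no interaction.

**Definition 3.5 (Shared Neighborhoods).** Let $m_{ij}=|\mathcal N[i]\cap\mathcal N[j]|$. For an edge, this is two plus the number of triangles containing it. Let $m$ be its maximum over edges. Let $n_k(\phi)$ count the ordered adjacent pairs with $m_{ij}=k$, and let $n_k(\psi)$ count the units with $m_{ii}=d_i+1=k$.

For $\Psi\in\{\phi,\psi\}$, the minimax risk on the given network is $\mathfrak R(\Psi)=\inf_{\hat\Psi}\sup\mathbb E\|\hat\Psi-\Psi\|_\infty$, with the supremum over Assumptions 3.1–3.3. Put

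$$
\sigma=\alpha+\beta,\qquad \kappa_k=\frac{2\sigma}{2\sigma+pk},\qquad
\rho(\Psi)=n^{-1/2}+\max_k\frac{n_k(\Psi)^{1-\kappa_k}}{n}.
$$

Constants $c,C$ depend only on $(p,d,\alpha,\beta,L,\eta)$. We use two alternative conditions.

- **(A)** $\alpha\ge(m-1)\beta$. This is automatic on triangle-free networks.
- **(B)** Any two non-adjacent units have at most one common neighbor. Examples are graphs of girth at least five, disjoint cliques, and cliques glued at single units in a tree pattern.

## 4. What Structure Does the Neighborhood Propensity Score Have?

### 4.1 The Benchmark without Interference

For i.i.d. data with $pk$ covariates, a counterfactual mean cannot be estimated faster than $n^{-\min\{1/2,\kappa_k\}}$ (Robins et al., 2009). This rate is attained if the covariate density is smooth enough (Robins et al., 2017). Treating $W_i$ as an ordinary covariate vector gives $k=d_i+1$. We aim for $k=\max_{j\in\mathcal N_i}m_{ij}$.

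### 4.2 The Structure under Networked Interference

Fix a unit $i$ and a treatment pattern $(t_j)_{j\in\mathcal N_i}$ with exposure $z$.

- For $\phi$, let $A$ indicate that the neighbors receive this pattern, and let $\bar\mu=e_i\,\mu_i(1,z,\cdot)+(1-e_i)\,\mu_i(0,z,\cdot)$.
- For $\psi$, let $A$ also require $T_i=t$, and let $\bar\mu=\mu_i(t,z,\cdot)$.

In both cases $\mathbb E[AY_i\mid X]=\bar\mu(W_i)\,\mathbb E[A\mid X]$. Define

$$
F(w)=\prod_{v\in\mathcal N[i]}f(x_v),\qquad G(w)=\mathbb E[A\mid W_i=w]\,F(w),\qquad H=\bar\mu G .
$$

The contribution of unit $i$ to the curve is then

$$
\theta=\mathbb E\,\bar\mu(W_i)=\int H\,\frac FG. \tag{1}
$$

Under (B), the sets $\mathcal N[j]\setminus\mathcal N[i]$ for $j\in\mathcal N_i$ are disjoint. Hence, for $\phi$, we have $\mathbb E[A\mid W_i]=\prod_jq_j$, where $S_j=\mathcal N[i]\cap\mathcal N[j]$ and $q_j=\mathbb P(T_j=t_j\mid X_{S_j})$. With $F_j=\prod_{v\in S_j}f(x_v)$ and $G_j=q_jF_j$,

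$$
\theta=\int H\prod_{j\in\mathcal N_i}\frac{F_j}{G_j}. \tag{2}
$$

We examine these functions at a separate resolution for each unit. Let $\Pi_l$ be the orthogonal projection of $L^2([0,1]^p)$ onto functions that are polynomials of degree at most $(2d+1)\lceil\alpha\rceil$ on each dyadic cube of side $2^{-l}$. Set $\Pi_{-1}=0$. For a vector $\ell=(\ell_v)_{v\in\mathcal N[i]}$ of nonnegative integers, let

$$
Q_\ell=\bigotimes_v(\Pi_{\ell_v}-\Pi_{\ell_v-1}),
$$

with kernel $K_\ell$. Define two costs:

$$
\gamma_A(\ell)=\max\Big\{|\ell|_\infty,\ \frac1{k-1}\sum_{v\ne i}\ell_v\Big\},\qquad
\gamma_B(\ell)=\begin{cases}|\ell|_\infty&\text{if }\ell\text{ has at most }k\text{ nonzero entries},\\ \infty&\text{otherwise.}\end{cases}
$$

We treat three cases together.

| Case | Formula | $k$ | Cost $\gamma$ |
|---|---|---|---|
| $\phi$ under (A) | (1) | $\max_{j\in\mathcal N_i}m_{ij}$ | $\gamma_A$ |
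| $\phi$ under (B) | (2) | $\max_{j\in\mathcal N_i}m_{ij}$ | $\gamma_B$ |
| $\psi$ | (1) | $d_i+1$ | $\gamma_B$ |

**Lemma 4.1 (Mixed Smoothness).** In each case, let $u$ be any function other than $H$ in the formula. Then

$$
\|Q_\ell H\|_\infty\le C2^{-\beta|\ell|_\infty},\qquad \|Q_\ell u\|_\infty\le C2^{-\alpha\gamma(\ell)}. \tag{3}
$$

Moreover, for all $\ell,\ell'$, with $\wedge$ the coordinatewise minimum,

$$
|\ell|_\infty\le\gamma(\ell),\qquad |\ell|_1\le k\gamma(\ell),\qquad
|\ell\wedge\ell'|_1\le\frac k\sigma\big(\alpha\gamma(\ell)+\beta|\ell'|_\infty\big). \tag{4}
$$

The outcome function can oscillate in all neighbors at once. The neighborhood propensity score can do so only by multiplying several small oscillations. The last inequality in (4) bounds the resolution that the two can share, and this shared resolution will determine the variance.

## 5. How to Design an Estimator That Uses This Structure?

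The estimator has three modules.

In the **sampling module**, we group units by the isomorphism class of their rooted induced ball of radius two. There are at most $C$ classes. From a class of $n'$ units, we greedily select $N\ge cn'$ units with disjoint balls. We replace each outcome by a random sign with that outcome as its mean. After the balls are identified, the records $(W_i,T_{\mathcal N[i]},Y_i)$ are i.i.d., and all units in the class have the same $\theta$.

Each function $u$ in (1) or (2) has an observable pair $(R,\tilde W)$ such that $|R|\le1$, $\tilde W$ has a bounded density, and

$$
\mathbb E[R\,h(\tilde W)]=\int uh\quad\text{for all bounded }h. \tag{5}
$$

For $F,G,H$, take $\tilde W=W_i$ and $R=1,A,AY_i$ respectively. For $F_j,G_j$, take $R=1,\mathbf 1\{T_j=t_j\}$, and replace the covariates outside $S_j$ by independent uniform variables.

In the **pilot module**, we remove the denominators. Using half of the records and (5), we estimate each denominator $G$ by a histogram with about $\sqrt N$ equal cubic bins. We clip it to the known range $[c,C]$ of $G$ and call it $\hat G$. With $M=\lceil p(d+1)/\min(\alpha,1)\rceil$, we substitute

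$$
\frac1G\ \longrightarrow\ \frac1{\hat G}\sum_{l=0}^{M-1}\Big(1-\frac G{\hat G}\Big)^l. \tag{6}
$$

Expanding turns (1) or (2) into a sum of at most $C$ integrals

$$
I=\int\varpi\,u_0u_1\cdots u_r .
$$

Here $r\le C$, the weight $\varpi$ is bounded and determined by the pilot, $u_0=H$, and the other factors are among the remaining functions in the formula.

In the **product module**, we estimate each $I$. Split the other records into $r+1$ nearly equal folds. Let $\hat u_{\nu,\ell}(x)$ be the average of $R\,K_\ell(x,\tilde W)$ over fold $\nu$, using the pair of $u_\nu$. This is unbiased for $Q_\ell u_\nu(x)$. Give levels $(\ell^0,\dots,\ell^r)$ the weights $\omega_0=\beta|\ell^0|_\infty$ and $\omega_\nu=\alpha\gamma(\ell^\nu)$ for $\nu\ge1$. Set

$$
\hat I=\sum_{(\ell^0,\dots,\ell^r):\ \sum_\nu\omega_\nu\le\Lambda}\ \int\varpi\prod_{\nu=0}^r\hat u_{\nu,\ell^\nu},\qquad \Lambda=\kappa_k\log_2N. \tag{7}
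$$

Adding the $\hat I$ gives $\hat\theta$. If a class is too small to fill the folds, we set $\hat\theta=0$. The estimated curve is the average over classes with weights $n'/n$.

## 6. Analysis of the Estimator

**Theorem 6.1 (Upper Bound).** On every network, $\mathfrak R(\psi)\le C(\log n)^C\rho(\psi)$. Under (A) or (B),

$$
\mathfrak R(\phi)\le C(\log n)^C\rho(\phi).
$$

In either statement, if $\sigma>pk/2$ for every $k$ with $n_k>0$, the bound is $Cn^{-1/2}$.

The bound for $\psi$ is essentially the i.i.d. benchmark and is included for comparison. The bound for $\phi$ is new.

**Theorem 6.2 (Lower Bound).** On every network, for $\Psi\in\{\phi,\psi\}$ and every $k$,

$$
\mathfrak R(\Psi)\ge c\Big(n^{-1/2}+\frac{n_k(\Psi)^{1-\kappa'_k}}n\Big),\qquad
\kappa_k'=\max\Big\{\kappa_k,\frac{\sigma}{2\sigma+p}\Big\}.
$$

Under (B), $\kappa'_k$ can be replaced by $\kappa_k$. These bounds hold with $f$ known and uniform, and already hold for single contrasts:

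1. the bound for $\phi$ holds for $\phi(1)-\phi(0)$, even with no interaction;
2. the bound for $\psi$ holds for the AME, even with no interaction;
3. the bound for $\psi$ holds for the ASE $\psi(0,1)-\psi(0,0)$ if interaction is allowed.

We have $\kappa_k'=\kappa_k$ whenever $\sigma\ge p(k-2)/2$, and so always for $k=2$. Also $\kappa'_k<1/2$ whenever $\sigma<pk/2$. The two theorems therefore give the following.

**Corollary 6.3.**

1. On every triangle-free network, $\mathfrak R(\phi)$ is of order $n^{-\min\{1/2,\ \sigma/(\sigma+p)\}}$ up to logarithms.
2. Under (B), $\mathfrak R(\phi)$ and $\mathfrak R(\psi)$ are of orders $\rho(\phi)$ and $\rho(\psi)$ up to logarithms.
3. Suppose that (A) or (B) holds and a fixed positive fraction of edges have $m_{ij}=m$. Root-$n$ estimation of $\phi$ is possible if $\sigma>pm/2$ and impossible if $\sigma<pm/2$.
4. On every $d$-regular network, root-$n$ estimation of the AME is possible if $\sigma>p(d+1)/2$ and impossible if $\sigma<p(d+1)/2$.

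If (A) fails, Theorem 6.1 still applies with $\beta$ lowered to $\alpha/(m-1)$. This gives the exponent $\min\{1/2,\ 2\alpha/(2\alpha+p(m-1))\}$. Thus on *every* network, the spillover exponent has a lower bound that depends on the graph only through $m$.

The theorems also show what the no-interaction assumption is worth. On a $d$-regular network of girth at least five, it lowers the effective dimension of the ASE from $p(d+1)$ to $2p$. It does nothing for the AME.

## 7. Examples

We report no experiments. We consider two questions: how large is the gain (**RQ1**), and can conditions (A) and (B) both be dropped (**RQ2**)?

### 7.1 Size of the Gain (RQ1)

Take $\alpha=\beta=2$, which matches the bounded second derivatives in Chen et al. (2024), and a 12-regular network. An entry $\kappa$ denotes error $n^{-\kappa}$ up to logarithms.

| Quantity | $p=3$ | $p=10$ |
|---|---|---|
| Product $r_1r_2$ at classical rates | 0.093 | 0.030 |
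| Minimax AME under (B) | 0.170 | 0.058 |
| Minimax $\phi$, disjoint cliques of 13 | 0.170 | 0.058 |
| Minimax $\phi$ under (B), each unit in four cliques of 4 | 0.400 | 0.167 |
| Minimax $\phi$, triangle-free | 0.500 | 0.286 |

With two derivatives and at most three covariates per unit, the spillover curve is root-$n$ estimable on triangle-free networks of any fixed degree.

### 7.2 Necessity of a Condition (RQ2)

**Proposition 7.1.** Let $p=1$, $\alpha=\beta=s\le1$ and $m\ge4$. There are arbitrarily large networks with degrees at most $3m-2$ and largest edge value $m_{ij}=m$ on which

$$
\mathfrak R(\phi)\ge c\,n^{-6s/(2m-1)}.
$$

If $s<(m-2)/12$, this exceeds $\rho(\phi)$ by a power of $n$.

In this example, two neighbors of a unit have many common friends outside its neighborhood. Their treatments can then confound the outcome jointly, although neither does so alone.

## 8. Conclusion

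Adjusting for a whole neighborhood need not cost its full dimension. In the cases covered by Corollary 6.3, the cost is set by the covariates that one manipulated treatment shares with one outcome.

The results are for bounded degree, and the constants grow quickly with $d$. They assume independent covariates and known smoothness with $\beta\le\alpha$. We have not determined the logarithmic factors. On networks that contain triangles and violate (B), our bounds need not match, and the general exponent remains open.

## Appendix A. Additional Notations and Basic Facts

Let $\Delta_l(x,y)$ be the kernel of $\Pi_l-\Pi_{l-1}$. It is symmetric, and rescaling an orthonormal polynomial basis gives

$$
|\Delta_l(x,y)|\le C2^{pl},\qquad \int|\Delta_l(x,y)|\,dy\le C. \tag{8}
$$

The $Q_\ell$ are mutually orthogonal projections that sum to the identity in $L^2$. By (8), they are uniformly bounded in the supremum norm.

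We use Le Cam's bound in the following form. Suppose that a functional is constant under each of two priors, and that the two values differ by $\delta$. If the two mixtures of data laws are within total variation $1/2$, the minimax absolute error is at least $\delta/4$.

## Appendix B. Proof of Lemma 4.1

**Products of smooth functions.** Let $s\le\alpha$. Consider at most $2d+1$ functions $h_\nu$ of bounded $C^s$ norm, where $h_\nu$ depends only on the units in a set $V_\nu$. Telescoping piecewise Taylor approximations gives $h_\nu=\sum_{l\ge0}h_{\nu,l}$. Each $h_{\nu,l}$ depends only on $V_\nu$, is a polynomial of degree below $\lceil s\rceil$ on dyadic cubes of side $2^{-l}$, and is bounded by $C2^{-sl}$.

As a function of $x_v$, the product $\prod_\nu h_{\nu,l_\nu}$ lies in the range of $\Pi_l$ for $l=\max\{l_\nu:v\in V_\nu\}$, where an empty maximum is zero. So $Q_\ell$ annihilates this product unless each $v$ with $\ell_v>0$ can be assigned a factor $\nu(v)$ with $v\in V_{\nu(v)}$ and $l_{\nu(v)}\ge\ell_v$.

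There are at most $C$ assignments. For each, put $l^*_\nu=\max\{\ell_v:\nu(v)=\nu\}$. Summing geometric series, the terms compatible with this assignment contribute at most $C2^{-s\sum_\nu l_\nu^*}$ to $\|Q_\ell\prod_\nu h_\nu\|_\infty$.

We always have $\sum_\nu l^*_\nu\ge|\ell|_\infty$. If every $V_\nu$ contains at most $k-1$ units other than $i$, we also have $(k-1)\sum_\nu l_\nu^*\ge\sum_{v\ne i}\ell_v$. In that case $\sum_\nu l^*_\nu\ge\gamma_A(\ell)$.

**Proof of (3).** Products and averages preserve Hölder bounds up to constants. Hence $F,G,F_j,G_j$ are bounded in $C^\alpha$ and, since $\beta\le\alpha$, $H$ is bounded in $C^\beta$. The argument above with one factor proves the bound for $H$ and both cases with cost $\gamma_B$.

In the remaining case, fix the covariates outside $\mathcal N[i]$. Then

$$
\prod_{j\in\mathcal N_i}\mathbb P(T_j=t_j\mid X)\prod_{v\in\mathcal N[i]}f(x_v)
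$$

is a product of at most $2d+1$ functions in $C^\alpha$, each involving at most $k-1$ units other than $i$. It therefore satisfies (3) with $\gamma_A$. So does its average over the outside covariates, which is $G$. The same argument applies to $F$.

**Proof of (4).** The first two inequalities follow from the definitions. For the third, put $x=\gamma(\ell)<\infty$ and $y=|\ell'|_\infty$. For $\gamma_B$,

$$
|\ell\wedge\ell'|_1\le k\min(x,y)\le k(\alpha x+\beta y)/\sigma .
$$

For $\gamma_A$, condition (A) gives $\delta:=k\beta/\sigma\le1$. Hence

$$
|\ell\wedge\ell'|_1\le(k-1)x+\min(x,y)\le(k-\delta)x+\delta y=k(\alpha x+\beta y)/\sigma. \qquad\blacksquare
$$

## Appendix C. Proof of Theorem 6.1

Fix a class and an attainable treatment level. We show that

$$
\mathbb E|\hat\theta-\theta|\le CN^{-1/2}+CN^{-\kappa_k}(\log 2N)^C. \tag{9}
$$

This is trivial for bounded $N$, so assume the folds can be filled.

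**Pilot error.** At each point, the unclipped histogram has variance at most $CN^{-1/2}$ and bias at most $CN^{-\min(\alpha,1)/(2p(d+1))}$. Since $M\ge2$ and $\hat G$ is clipped,

$$
\mathbb E|\hat G-G|^M\le C\big(|\text{bias}|^M+\text{variance}\big)\le CN^{-1/2}.
$$

The error in (6) is exactly $G^{-1}(1-G/\hat G)^M$, and all other factors are bounded. So the substitutions change $\theta$ by at most $CN^{-1/2}$ in expected absolute value. From now on, condition on the pilot and fix one integral $I$.

**Bias.** By (3), each series $u_\nu=\sum_\ell Q_\ell u_\nu$ converges absolutely in the supremum norm. The folds are independent, so $I-\mathbb E\hat I$ is the sum of the omitted terms $\int\varpi\prod_\nu Q_{\ell^\nu}u_\nu$. Each is at most $C2^{-\sum_\nu\omega_\nu}$ in absolute value. At most $C(1+x)^C$ choices of levels have total weight at most $x$. The bias is therefore at most

$$
C(1+\Lambda)^C2^{-\Lambda}\le CN^{-\kappa_k}(\log 2N)^C.
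$$

**Linear noise terms.** Write $\hat u_{\nu,\ell}=Q_\ell u_\nu+\varepsilon_{\nu,\ell}$. Expand (7) according to the nonempty set $B$ of factors that contribute an $\varepsilon$.

Suppose $B=\{\nu\}$. Fix the other levels, and let $h=\varpi\prod_{\nu'\ne\nu}Q_{\ell^{\nu'}}u_{\nu'}$. Summing over the retained $\ell^\nu$ gives a centered fold average of $R\,(Ph)(\tilde W)$, where $P$ is a sum of distinct $Q_\ell$. Since $P$ is an orthogonal projection and $\tilde W$ has a bounded density, the standard deviation is at most $CN^{-1/2}\|h\|_\infty$. By (3), these bounds sum over the other levels to $CN^{-1/2}$.

**Higher-order noise terms.** Suppose $|B|\ge2$, and fix all levels. The term is $\int h\prod_{\nu\in B}\varepsilon_{\nu,\ell^\nu}$ with $h$ bounded. It is a multi-sample U-statistic whose kernel is

$$
\Phi=\Big(\prod_{\nu\in B}R_\nu\Big)\int h(x)\prod_{\nu\in B}K_{\ell^\nu}(x,\tilde W_\nu)\,dx,
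$$

centered in every argument. Centering is an $L^2$ contraction, so the term has second moment at most $CN^{-|B|}\,\mathbb E\Phi^2$.

We have $|\Phi|\le C\prod_vJ_v$, where $J_v=\int\prod_{\nu\in B}|\Delta_{\ell^\nu_v}(x,y_\nu)|\,dx$ and $y_\nu$ is the $v$-th block of $\tilde W_\nu$. By (8), the integral of $J_v$ over all $y_\nu$ is at most $C$. Integrating the finest kernel and bounding the others gives

$$
J_v\le C2^{pE_v},\qquad E_v=\sum_{\nu\in B}\ell_v^\nu-\max_{\nu\in B}\ell_v^\nu .
$$

Hence $\mathbb E\Phi^2\le C2^{pE}$ with $E=\sum_vE_v$.

Let $\nu_1$ have the largest weight in $B\setminus\{0\}$. Let $\nu_2=0$ if $0\in B$, and otherwise let $\nu_2$ be any other member of $B$. Put $B'=B\setminus\{\nu_1,\nu_2\}$. Every $\nu\in B'$ has $\omega_\nu\le\omega_{\nu_1}$, and so $\omega_\nu\le\Lambda/2$. Using (4), $\beta|\ell^{\nu_2}|_\infty\le\omega_{\nu_2}$ and $1/\alpha\le2/\sigma$, we obtain

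$$
E\le|\ell^{\nu_1}\wedge\ell^{\nu_2}|_1+\sum_{\nu\in B'}|\ell^\nu|_1
\le\frac k\sigma\Big(\omega_{\nu_1}+\omega_{\nu_2}+2\sum_{\nu\in B'}\omega_\nu\Big)
\le\frac k\sigma\cdot\frac{|B|\Lambda}2 .
$$

Since $2^{pk\Lambda/(2\sigma)}=N^{1-\kappa_k}$, the second moment is at most $CN^{-\kappa_k|B|}\le CN^{-2\kappa_k}$. There are at most $C(\log 2N)^C$ such terms. This proves (9).

**Aggregation.** Multiply (9) by $n'/n$, and sum over the boundedly many classes and treatment levels. A class with index $k$ has $cn'\le N\le n'\le n_k$, which gives the theorem. If $\kappa_k>1/2$, the first term of (9) absorbs the second. $\blacksquare$

## Appendix D. Proof of Theorem 6.2

Take $f\equiv1$ and $Y_i\in\{-1,1\}$. For contrasts 1, 2 and 3 respectively, let

$$
D(t,z)=\mathbf 1\{z=0\},\qquad \mathbf 1\{t=0\},\qquad \mathbf 1\{t=z=0\}.
$$

With $e_i=1/2$, the choices $\mu_i=0$ and $\mu_i=\epsilon n^{-1/2}D$ have Kullback–Leibler divergence at most $C\epsilon^2$. This gives the bound $cn^{-1/2}$, which suffices when $2\sigma>pk$. So fix $k$ with $2\sigma\le pk$ and $n_k\ge1$.

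**Step 1: tuples.** For $\phi$, a *tuple* is an ordering of $\mathcal N[i]\cap\mathcal N[j]$ that begins with $(j,i)$, where $ij$ is an edge with $m_{ij}=k$. For $\psi$, it is an ordering of a set $\mathcal N[i]$ of size $k$ that begins with $j=i$. Call $j$ the *donor* and $i$ the *ego*. There are between $n_k$ and $Cn_k$ tuples, and each unit belongs to at most $C$ of them.

Choose disjoint open cubes $U_0,\dots,U_k\subset[0,1]^p$ of side $1/(k+1)$. A tuple $\tau$ is *active* if its covariate vector $X_\tau$ lies in $U_1\times\dots\times U_k$. Two orderings of the same set cannot both be active. So distinct active tuples share at most $q=k-1$ units.

Under (B) we may take $q=1$, for the following reasons.

- For $\phi$, the shared neighborhood of each edge is a clique, since two non-adjacent members would have two common neighbors. If a shared neighborhood contains distinct $u,v$, it lies in the clique $\mathcal N[u]\cap\mathcal N[v]$, and therefore equals it. So distinct shared neighborhoods meet in at most one unit.
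- For $\psi$, the egos of distinct active tuples are distinct and both lie in $U_1$. They are therefore non-adjacent and have at most one common neighbor.

**Step 2: the priors.** Divide $U_1\times\dots\times U_k$ into cells of side $h$. Fix a nonzero smooth bump with integral zero, bounded by one and supported inside the unit cube of $\mathbb R^{pk}$. Place a rescaled copy on each cell, multiply the copies by independent fair signs $\lambda$, and call the sum $\xi$. Then $\int\xi=0$, and $\int\xi^2$ is a positive constant independent of $h$ and $\lambda$.

Let $\chi$ be a nonzero smooth function with values in $[0,1]$, supported in $U_0$. For a tuple with ego $i$, put $\xi_\tau=\xi(X_\tau)$ and $\chi_\tau=\prod_{v\in\mathcal N[i]\setminus\tau}\chi(X_v)$. Let $a=\epsilon h^\alpha$ and $b=\epsilon h^\beta$, so that $a\le b$. For $\vartheta\in\{0,1\}$, set

$$
1-e_j=\frac12\prod_{\tau:\ \text{donor }j}(1+\vartheta a\xi_\tau),\qquad
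\mu_i=D(t,z)\sum_{\tau:\ \text{ego }i}b\,\chi_\tau\,(\xi_\tau-\vartheta a\xi_\tau^2).
$$

The tuples with a given donor or ego are determined by that unit's ego network, so Assumption 3.2 holds. The $C^\alpha$ norm of $a\xi$, and the $C^\beta$ norms of $b\xi$ and $b\xi^2$, are at most $C\epsilon$. So Assumption 3.3 holds for small $\epsilon$. For contrasts 1 and 2 there is no interaction.

For every $\lambda$, the contrast equals

$$
\vartheta\,\frac{ab}n\sum_\tau\mathbb E\chi_\tau\int\xi^2 .
$$

Its two values therefore differ by at least $c\epsilon^2h^\sigma n_k/n$.

**Step 3: blocks.** Condition on $X$. Let $\mathcal J$ be the set of donors of active tuples. The treatments outside $\mathcal J$ are fair coins independent of $\lambda$ under both priors, and we condition on them too.

Call an active tuple *live* if $\chi_\tau\ne0$. If $i$ is its ego, then each of $U_1,\dots,U_k$ contains exactly one covariate from $\mathcal N[i]$. So $i$ is the ego of no other live tuple, and the donor $j$ is the only member of $\mathcal J\cap\mathcal N[i]$. Thus $D(T_i,Z_i)=D_\tau\mathbf 1\{T_j=0\}$, where $D_\tau\in\{0,1\}$ is fixed by the conditioning. Put $D_\tau=0$ for the other tuples.

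Let block $j\in\mathcal J$ consist of $T_j$ and the outcomes of the egos of its live tuples. All remaining outcomes are independent fair signs. Given $\lambda$, the blocks are independent. Relative to the uniform law, block $j$ has density

$$
p_j^\vartheta=\begin{cases}
\prod_\tau(1+\vartheta a\xi_\tau)\big(1+Y_{\mathrm{ego}(\tau)}D_\tau b\chi_\tau(\xi_\tau-\vartheta a\xi_\tau^2)\big),&T_j=0,\\[2pt]
2-\prod_\tau(1+\vartheta a\xi_\tau),&T_j=1,
\end{cases}
$$

where the products run over active tuples with donor $j$. These densities have four properties.

- (i) $p_j^0=1+O(b)$ and $p_j^1-p_j^0=O(a)$. Both lie in $[1/2,2]$ for small $\epsilon$.
- (ii) $p_j^0$ is a product of functions of single signs.
- (iii) If the active tuples of $j$ lie in distinct cells, then $\mathbb E_\lambda p_j^\vartheta=1$. Indeed, within the factor of each tuple the two terms in $\xi_\tau^2$ cancel, and the other nonconstant terms are odd.
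- (iv) Always $\mathbb E_\lambda(p_j^1-p_j^0)=O(ab)$. Indeed, the terms $\pm a\xi_\tau$ have mean zero, and all other terms are $O(a^2+ab)$.

**Step 4: the divergence.** Let $M_j$ count the ordered pairs $(\tau,\tau')$ of distinct active tuples in a common cell such that $\tau$ has donor $j$. Order the blocks. Let $\pi^\vartheta$ be the posterior law of the signs used by block $j$ given the earlier blocks, and let $\pi$ be their uniform law.

Condition further on all other signs. The posterior is then proportional to a product of at most $M_j$ earlier block densities. By (i), its ratio to $\pi$ is $e^{O(bM_j)}$, and the ratio between its versions for $\vartheta=1$ and $\vartheta=0$ is $e^{O(aM_j)}$. By (ii), the version for $\vartheta=0$ does not depend on the other signs, so it equals $\pi^0$. A density ratio of at least $e^{-x}$ implies total variation at most $x$. Averaging over the other signs therefore gives

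$$
\|\pi^1-\pi\|_{TV}\le CbM_j,\qquad \|\pi^1-\pi^0\|_{TV}\le CaM_j .
$$

The two predictive densities of block $j$ differ by

$$
\int(p_j^1-p_j^0)\,d\pi+\int(p_j^1-p_j^0)\,d(\pi^1-\pi)+\int(p_j^0-1)\,d(\pi^1-\pi^0)=O(abM_j).
$$

For the first integral we used (iii) when $M_j=0$ and (iv) otherwise. Both predictive densities are at least $1/2$. By the chain rule and $\mathrm{KL}\le\chi^2$, the two mixtures of the full data satisfy

$$
\mathrm{KL}\le C(ab)^2\,\mathbb E\sum_jM_j^2 .
$$

**Step 5: counting collisions.** Since each donor has at most $C$ tuples, $\sum_jM_j^2$ is at most $C$ times the number of triples $(\tau,\tau',\tau'')$ in a common cell with $\tau',\tau''\ne\tau$.

A disjoint pair of tuples shares a cell with probability at most $h^{pk}$. There are at most $Cn_k$ intersecting pairs, and each shares a cell with probability at most $h^{p(k-q)}$. Given the covariates of a pair, the expected number of choices of $\tau''$ is at most $C(1+n_kh^{pk})$. Hence

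$$
\mathrm{KL}\le C\epsilon^4h^{2\sigma}\,(1+n_kh^{pk})\,\big(n_k^2h^{pk}+n_kh^{p(k-q)}\big).
$$

Take $h=1/((k+1)\lceil n_k^{x}\rceil)$, where

$$
x=\max\Big\{\frac2{2\sigma+pk},\ \frac1{2\sigma+p(k-q)}\Big\}.
$$

Since $2\sigma\le pk$, we have $n_kh^{pk}\le1$, and so $\mathrm{KL}\le C\epsilon^4$. For small $\epsilon$, Pinsker's inequality and Le Cam's bound give risk at least $c\,n_k^{1-\sigma x}/n$. Finally, $\sigma x=\kappa_k'$ when $q=k-1$, and $\sigma x=\kappa_k$ when $q=1$. $\blacksquare$

## Appendix E. Proof of Proposition 7.1

**The network.** Take disjoint copies of the following graph. It has units $i,j,j'$, two sets $\mathcal C,\mathcal C'$ of size $m-2$, and a set $\mathcal E$ of size $2m-1$. Join $i$ to $\{j,j'\}\cup\mathcal C\cup\mathcal C'$, join $j$ to $\mathcal C\cup\mathcal E$, and join $j'$ to $\mathcal C'\cup\mathcal E$. Then $m_{ij}=m_{ij'}=m$, and all other edges have value at most three.

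Take $f\equiv1$ and $Y\in\{-1,1\}$. In each copy, put

$$
U=(X_i,X_j,\operatorname{sort}X_{\mathcal C}),\qquad U'=(X_i,X_{j'},\operatorname{sort}X_{\mathcal C'}),\qquad V=\operatorname{sort}X_{\mathcal E}.
$$

**The priors.** Divide $[0,1]^m$ into cells of side $h\le1/2$. Build $\xi$ as in Appendix D on the cells whose last $m-2$ intervals are strictly increasing, using a bump with integral zero in its last coordinate. With a second family of independent fair signs $\lambda'$, define on $[0,1]^{2m-1}$

$$
\zeta(y)=\sum_{v\in\mathbb Z^{2m-1}}\lambda'_v\prod_l\cos\!\Big(\frac\pi2\Big(\frac{y_l}h-v_l\Big)\Big)\mathbf 1\Big\{\Big|\frac{y_l}h-v_l\Big|\le1\Big\}.
$$

This field is bounded and $C/h$-Lipschitz. It has mean zero and variance one at every point. Points more than $2h$ apart in the supremum norm use disjoint signs.

Let $a=\epsilon h^s$, $P=\xi(U)\xi(U')$ and $\chi=(|X_j-X_{j'}|-\tfrac12)_+$. For $\vartheta\in\{0,1\}$, set

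$$
1-e_j=\tfrac12\big(1+a\xi(U)\zeta(V)\big),\qquad 1-e_{j'}=\tfrac12\big(1+a\xi(U')\zeta(V)\big),
$$

$$
\mu_i=\vartheta\,\mathbf 1\{z=0\}\,a\chi\,(P-a^2P^2).
$$

All other propensities are $1/2$, and all other outcome means are zero. Isomorphisms between the ego networks of $i$, $j$ and $j'$ can only permute $\mathcal C,\mathcal C',\mathcal E$ and exchange the two sides, so Assumption 3.2 holds. Sorting is Lipschitz and $s\le1$, so Assumption 3.3 holds for small $\epsilon$.

Integrating over $X_{\mathcal C}$ gives $\mathbb E[\chi P]=0$ for every choice of signs. Also $\mathbb E[\chi P^2]$ does not depend on the signs and has a positive limit as $h\to0$. The two values of $\phi(0)$ therefore differ by at least $ca^3$.

**The mixtures agree on a good event.** Form a multigraph on the cells, with one edge per copy joining the cells of $U$ and $U'$. Call $X$ *good* if this multigraph has no cycle other than loops, and the points $V$ of different copies are more than $2h$ apart.

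Fix a good $X$ and average over $\lambda'$. The likelihood factorizes over copies, and $(T_j,T_{j'})$ has density $1+(-1)^{T_j+T_{j'}}a^2P$ relative to the uniform law. For a loop, $\chi=0$ and $P$ does not depend on the signs. The other edges form a forest, so the signs of their nonzero values $P$ are independent and fair.

A copy's likelihood involves $\vartheta$ only if $Z_i=0$. In that case its average over the sign of $P$ is

$$
\mathbb E\big[(1+a^2P)\big(1+\vartheta Y_ia\chi(P-a^2P^2)\big)\big]=1 .
$$

So the two mixtures coincide on good $X$.

**The good event is likely.** Two points $V$ are within $2h$ of each other with probability at most $Cn^2h^{2m-1}$. A cycle of length $r\ge2$ requires $r$ ego covariates in one interval and $r$ independent matches of $(m-1)$-dimensional cells. The expected number of such cycles is at most

$$
(2n)^rh^{r-1}(Ch^{m-1})^r\le h^{-1}(Cnh^m)^r .
$$

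Take $h=1/\lceil\delta^{-1}n^{2/(2m-1)}\rceil$. Then $nh^m\to0$, so for large $n$ the probability that $X$ is not good is at most $Cn^2h^{2m-1}\le C\delta^{2m-1}$. For small $\delta$, Le Cam's bound gives $\mathfrak R(\phi)\ge ch^{3s}\ge c\,n^{-6s/(2m-1)}$.

Finally, $6s/(2m-1)<\kappa_m=4s/(4s+m)$ exactly when $s<(m-2)/12$. In that range $\kappa_m<1/2$, so $\rho(\phi)$ is of order $n^{-\kappa_m}$. $\blacksquare$
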